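# One Semilinear Partial Differential Equation Determines the Worst-Case Order of Every Newton-Type Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative method can show a higher order on a test problem than it guarantees for general systems. We identify differential equations on which this happens for no Newton-type scheme, that is, for no finite affine-invariant formula built from values and derivatives of the map by linear combinations, products and inversions. Let $\mathcal Dx=g(s,x)$ have smooth data and a nondegenerate solution that is smooth near some interior point. Suppose that at this point the principal symbol of $\mathcal D$ is not a multiple of a power of a linear form, and that no derivative $\partial_x^jg$, $j\ge2$, vanishes. The Bratu problem in two or more dimensions is an example. We prove that the elementary differentials of all orders, evaluated at one generic direction, are linearly independent. Along that direction every scheme has exactly its worst-case order, and bounded scalar coefficients chosen from the data achieve no more than constant ones. Up to any fixed order, the same holds for sufficiently fine stable and consistent discretisations. One space dimension is different: we give a two-point problem on which, at every mesh size, schemes of order ten can show arbitrarily high order. The one-dimensional discrete Bratu problem nevertheless reveals any fixed order on all sufficiently fine grids, at its symmetric simple solutions, for all but countably many parameter values.

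2020 *Mathematics Subject Classification.* 65H10; 65J15; 65N22; 05C05.

*Key words and phrases.* nonlinear systems; Newton-type methods; order of convergence; elementary differentials; Bratu problem.

## 1. Introduction

An order of convergence for $\mathcal F(x)=0$ is asserted for all systems, checked on a few, and then relied upon for highly structured problems, most often discretised differential equations. Janngam and Comemuang [9] showed how far assertion and check can disagree. The schemes

$$
\begin{cases}
y_k=x_k-J_k^{-1}\mathcal F(x_k),\\
z_k=y_k-W_1(t_k)\,J_k^{-1}\mathcal F(y_k),\\
x_{k+1}=z_k-W_2(t_k)\,J_k^{-1}\mathcal F(z_k),
\end{cases}
\qquad J_k=\mathcal F'(x_k),\quad t_k=J_k^{-1}\mathcal F'(y_k),
\tag{1}
$$

with $W_1,W_2$ polynomials in $t_k$ and $t_k^{-1}$, have order at most six, yet published tests gave eight. They traced this to two mechanisms that confine an iteration to a line, and included among their own tests the Bratu problem, which is free of both.

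Excluding two mechanisms does not exclude a third. A semilinear equation has a local operator, a nonlinearity acting point by point, and often a symmetric Jacobian. Any of these might cancel the leading error of some scheme. Is there a problem met in practice on which no scheme, of any order, does better than its worst case? We show that there is, and that among semilinear elliptic equations in at least two variables this is the rule.

The local error of a scheme is a combination of elementary differentials indexed by rooted trees, so the question concerns their linear independence. In the theory of Runge–Kutta methods, which goes back to Butcher [4], independence is obtained from systems constructed for the purpose. The relations that arise for one equation or in a fixed dimension are studied in [3, 5, 13]. The recent order bounds of Colbrook [7] and Castro Marín [6] allow far more general algorithms than ours, but the unfavourable function depends on the algorithm. Here the problem is prescribed, the direction is fixed, and both must serve for all schemes at once. We know of no earlier result of this kind for a differential equation.

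Section 2 defines the schemes. They may use any finite number of steps, factorizations and higher derivatives, but no componentwise operations. Section 3 shows that independence along one direction forces the worst-case order along it, even if bounded scalar coefficients are adapted to the data.

The main result is Theorem 5.2. It gives independence for $\mathcal Dx=g(s,x)$ at a nondegenerate, locally smooth solution, under two conditions at a single point: the principal symbol of $\mathcal D$ is not a multiple of a power of a linear form, and the derivatives of $g$ that occur are nonzero. The boundary conditions play no part. Rapidly oscillating directions turn each tree into a rational function of the frequencies, and Section 4 separates these functions by their complex poles. Section 5 also transfers the result to stable and consistent discretisations.

Section 6 treats one space dimension, where the condition on the symbol always fails. There a third mechanism does exist, and it persists on every grid. For the discrete Bratu problem we rule out all such mechanisms up to any fixed order, at symmetric simple solutions on fine grids and outside a countable set of parameters.

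## 2. Notation

Let $X$ be a real Banach space and let $\mathcal F:X\to X$ be smooth near a simple zero $x^*$, so that $\mathcal F'(x^*)$ has a bounded inverse. Put

$$
C_j=\tfrac1{j!}\,\mathcal F'(x^*)^{-1}\mathcal F^{(j)}(x^*),\qquad j\ge2 .
$$

A *tree* is either a leaf $\bullet$ or an unordered list $[\tau_1,\dots,\tau_j]$ of $j\ge2$ trees, joined at a *vertex* of *arity* $j$. Its *degree* $|\tau|$ is the number of leaves, and $\mathcal T_p$ is the finite set of trees of degree at most $p$. The elementary differentials at $d\in X$ are

$$
\bullet(d)=d,\qquad [\tau_1,\dots,\tau_j](d)=C_j[\tau_1(d),\dots,\tau_j(d)].
\tag{2}
$$

The first obstruction found in [9] is the difference between $[[\bullet,\bullet],[\bullet,\bullet]]$ and $[\bullet,[\bullet,[\bullet,\bullet]]]$.

Let $x$ be the current iterate and $J=\mathcal F'(x)$. A *Newton-type scheme* is a finite list of instructions producing vectors, called increments, and operators, called weights. It starts from the increment $0$ and the weight $I$, and may form:

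(a) a linear combination of increments, or of weights;

(b) a product of weights, the inverse of a weight, or a weight applied to an increment;

(c) from increments $v,w_1,\dots,w_j$, $j\ge0$, the increment $J^{-1}\mathcal F^{(j)}(x+v)[w_1,\dots,w_j]$ or the weight $J^{-1}\mathcal F^{(j+1)}(x+v)[w_1,\dots,w_j,\cdot\,]$;

(d) from increments $v,w$, the weight $\int_0^1J^{-1}\mathcal F'(x+\xi v+(1-\xi)w)\,d\xi$.

The output is $\Phi_\theta(x)=x+v$, where $v$ is the last increment and $\theta$ lists all the coefficients used in (a). The methods of Newton, Halley, Chebyshev and Jarratt are of this kind, as are (1) and the method PC8 of [9].

At $x=x^*$ each weight is a multiple of $I$, the multiple depending only on $\theta$. We call $\theta$ *admissible* if this multiple is nonzero for every weight that is inverted. The first part of the next lemma is the usual tree expansion.

**Lemma 2.1.** *For each scheme there are continuous functions $a_\tau(\theta)$, independent of $X$ and $\mathcal F$, such that for every $p$*

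$$
\Phi_\theta(x^*+e)-x^*=\sum_{\tau\in\mathcal T_p}a_\tau(\theta)\,\tau(e)+O(\|e\|^{p+1}).
\tag{3}
$$

*The estimate is uniform on compact sets of admissible $\theta$, and depends on $\mathcal F$ only through bounds for finitely many derivatives of $\mathcal F'(x^*)^{-1}\mathcal F$ near $x^*$. Conversely, any real numbers $a_\tau$, $\tau\in\mathcal T_p$, arise from a scheme that uses only values of $\mathcal F$ and the single Jacobian $J$.*

*Proof.* The instructions are unchanged when $\mathcal F$ is multiplied by a constant invertible operator, so we may take $\mathcal F'(x^*)=I$. We claim that, up to $O(\|e\|^{p+1})$, each increment is a combination of the $\tau(e)$, and each weight is a combination of $I$ and of the operators obtained from trees by leaving one leaf free. Linear combinations and products preserve this form. Taylor's formula at $x^*$ gives it for $J$, the Neumann series gives it for inverses, and Taylor's formula again gives it in (c) and (d). The coefficients are computed formally and are rational in $\theta$, with denominators that do not vanish at admissible $\theta$. This proves (3).

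For the converse, work with formal expansions modulo trees of degree above $p$. Let $V$ be the vector space of expansions of the increments obtained from (a) and from

$$
v\mapsto J^{-1}\mathcal F(x+v)=u+v+\sum_{j=2}^p\tilde C_j[v,\dots,v],\qquad
u=J^{-1}\mathcal F(x),\quad \tilde C_j=\tfrac1{j!}J^{-1}\mathcal F^{(j)}(x).
$$

Taking $v=0$ gives $u\in V$. Replacing $v\in V$ by several multiples of $v$ and solving a Vandermonde system gives $\tilde C_j[v,\dots,v]\in V$. By polarisation $V$ is closed under each $\tilde C_j$. Now $u=e$ and $\tilde C_j=C_j$ up to terms of higher degree. Hence $V$ contains, for each $\tau\in\mathcal T_p$, an element equal to $\tau$ plus trees of higher degree. So $V$ is the whole span of $\mathcal T_p$, and we take the increment with expansion $-\bullet+\sum a_\tau\tau$. □

The *order* $p(\theta)$ is the least degree of a tree with $a_\tau(\theta)\ne0$. By (3) the scheme has at least this order on every problem. The results below exhibit problems, including finite systems, on which it has no more, so $p(\theta)$ is the worst-case order.

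## 3. What one direction determines

We call a direction $d$ *$p$-faithful* if the vectors $\tau(d)$, $\tau\in\mathcal T_p$, are linearly independent. The problem $(\mathcal F,x^*)$ is *$p$-faithful* if it has such a direction.

It is enough to find one direction $d_0$, and it may be complex. Choose continuous linear functionals $\ell_\rho$ on the complexification of $X$ with $\det\big(\ell_\rho(\tau(d_0))\big)\neq0$. This determinant is a continuous polynomial in the direction, and it cannot vanish identically on the real span of $\operatorname{Re}d_0$ and $\operatorname{Im}d_0$. The real $p$-faithful directions therefore form an open dense set, of full measure if $X=\mathbb R^n$. The same reasoning applies to any finite set of trees.

**Theorem 3.1.** *Let $d$ be $p$-faithful, and let $\Theta$ be a compact set of admissible coefficient vectors with $p(\theta)\le p$ for all $\theta\in\Theta$. Then there are $c,t_0>0$ such that*

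$$
\|\Phi_\theta(x^*+td)-x^*\|\ge c\,|t|^p\qquad\text{for all }\theta\in\Theta,\ |t|\le t_0 .
\tag{4}
$$

*If $\theta$ is fixed, $p(\theta)=p\ge2$ and $d$ is $p^k$-faithful, then the error after $k$ steps from $x^*+td$ lies between two positive multiples of $|t|^{p^k}$ for small $t$.*

*Proof.* Independence gives $c_0>0$ with $\|\sum b_\tau\tau(d)\|\ge c_0\max|b_\tau|$ for all real $b_\tau$. By compactness, $\mu=\min_\Theta\max_{\mathcal T_p}|a_\tau(\theta)|$ is positive. Since $\tau(td)=t^{|\tau|}\tau(d)$, the sum in (3) has norm at least $c_0\mu|t|^p$ for $|t|\le1$. This gives (4).

For the second assertion let $E$ be the part of (3) of degree $p$, and $E^k$ its $k$-fold composition. The error after $k$ steps is $t^{p^k}E^k(d)+O(|t|^{p^k+1})$. So it suffices to show that $E^k$ is a nonzero formal combination of trees.

Order trees by degree, and trees of equal degree lexicographically by their decreasingly sorted lists of subtrees. Replacing a subtree by a larger one of the same degree then increases a tree. Suppose $E^{k-1}\neq0$ and let $\sigma$ be its largest tree. The largest tree of $\tau(E^{k-1})$ is obtained by putting $\sigma$ at every leaf of $\tau$. It determines $\tau$, since the inserted copies are exactly its subtrees of degree $|\sigma|$. The largest of these trees, as $\tau$ runs through $E$, cannot cancel in $E^k$. □

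Thus the slope of the one-step error is $p(\theta)$. The computational order formed from a fixed number of iterates also tends to $p(\theta)$ as $t\to0$, if $d$ is faithful to the corresponding degree.

Because (4) is uniform in $\theta$, it continues to hold when $\theta\in\Theta$ is chosen by any rule whatever, for instance from inner products, traces or a line search.

**Corollary 3.2.** *Let the coefficients below be bounded and otherwise arbitrary functions of the data.*

(i) *Along a $6$-faithful direction, scheme (1) with weights of fixed degree has order at most six.*

(ii) *Along a $3$-faithful direction, the scheme $x_{k+1}=x_k-\theta_1J_k^{-1}\mathcal F(x_k)-\theta_2J_k^{-1}\mathcal F(y_k)$ has order at most three.*

*Proof.* By Theorem 3.1 we need only bound $p(\theta)$ for constant $\theta$. For (i) this is the barrier of [9], and we give a short verification. Apply (1) at $x=0$ to

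$$
\mathcal F(x)=(\eta+x_1,\ x_2+x_1^2,\ x_3+x_2^2,\ x_4+x_2x_3),\qquad x^*=-(\eta,\eta^2,\eta^4,\eta^6).
$$

Here $J=I$, $y=(-\eta,0,0,0)$, and $\mathcal F'(y)$ is the identity on vectors with first component zero. Hence $z$ has the form $(-\eta,*,0,0)$ and the output has the form $(-\eta,*,*,0)$. The error is at least $\eta^6$, whereas $p(\theta)\ge7$ would make it $O(\eta^7)$ by the uniformity in Lemma 2.1.

For (ii) use $\mathcal F(x)=(\eta+x_1,\ x_2+x_1^2,\ x_3+x_1x_2)$. The output has third component $0$ and the root has third component $-\eta^3$. □

Part (ii) includes coefficients built from $\|\mathcal F(y_k)\|^2/\|\mathcal F(x_k)\|^2$, for which order four is reported in [8].

## 4. The symbols of the trees

This section is purely algebraic. Let $P$ be a nonzero polynomial on $\mathbb C^m$ and $Y$ a nonempty finite set. For $k=(k_i)_{i\in Y}$ with $k_i\in\mathbb C^m$, write $k_S=\sum_{i\in S}k_i$. A *nesting* of $Y$ is a family $\mathcal A$, possibly empty, of nonempty proper subsets of $Y$, any two of which are disjoint or nested. Put

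$$
R_{\mathcal A}(k)=\prod_{S\in\mathcal A}\frac1{P(k_S)} .
$$

On an affine space $\{k_Y=c\}$, each $k_S$ with $S$ nonempty and proper ranges over all of $\mathbb C^m$. So $R_{\mathcal A}$ restricts to a rational function there.

Call a set $\Gamma\subset\mathbb C^m$ *stable* for $P$ if for each $c\in\Gamma$ there are $\gamma_1,\gamma_2\in\Gamma$ such that

$$
P(\gamma_1)=P(\gamma_2)=0,\qquad c-\gamma_1,\ c-\gamma_2\in\Gamma,\qquad P(c-\gamma_1),\ P(c-\gamma_2)\ \text{are nonzero and distinct}.
\tag{5}
$$

The next proof uses the factorization of a tree at a complex pole, a device familiar from scattering amplitudes [2]. One pole leaves two kinds of tree indistinguishable, and (5) supplies a second pole to separate them.

**Lemma 4.1.** *If $\Gamma$ is stable and $c\in\Gamma$, then the functions $R_{\mathcal A}$, for all nestings $\mathcal A$ of $Y$, are linearly independent on $\{k_Y=c\}$.*

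*Proof.* We use induction on $|Y|$, for all $c\in\Gamma$ at once. If $|Y|=1$ the only nesting is empty and $R_\emptyset=1$.

Let $|Y|\geq2$ and suppose that $\sum b_{\mathcal A}R_{\mathcal A}=0$ nontrivially. Some nonempty nesting has a nonzero coefficient. Among the members of all such nestings choose a set $S$ of largest size, and put $T=Y\setminus S$.

If $b_{\mathcal A}\ne0$ and $S\in\mathcal A$, no member of $\mathcal A$ strictly contains $S$. Hence $\mathcal A$ is

$$
\{S\}\cup\mathcal B\cup\mathcal C\qquad\text{or}\qquad\{S,T\}\cup\mathcal B\cup\mathcal C,
$$

with $\mathcal B$ a nesting of $S$ and $\mathcal C$ a nesting of $T$. Denote the two coefficients by $b'_{\mathcal B\mathcal C}$ and $b''_{\mathcal B\mathcal C}$.

Let $\gamma$ be either of the points in (5). Multiply the relation by $P(k_S)$ and restrict it to $\{k_S=\gamma,\ k_T=c-\gamma\}$. No remaining denominator vanishes identically there. Indeed $P(k_T)=P(c-\gamma)\ne0$. Any other nonempty proper set $U\neq S,T$ meets $S$ or $T$ in a nonempty proper part of it, so $k_U$ still ranges over $\mathbb C^m$.

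Since $P(\gamma)=0$, the terms with $S\notin\mathcal A$ disappear. What is left is

$$
\sum_{\mathcal B,\mathcal C}\Big(b'_{\mathcal B\mathcal C}+\frac{b''_{\mathcal B\mathcal C}}{P(c-\gamma)}\Big)R_{\mathcal B}\,R_{\mathcal C}=0 .
$$

The factors $R_{\mathcal B}$ and $R_{\mathcal C}$ depend on separate variables, whose totals $\gamma$ and $c-\gamma$ lie in $\Gamma$. By induction their products are independent, so every bracket is zero. This holds for two different values of $P(c-\gamma)$. Therefore all $b'_{\mathcal B\mathcal C}$ and $b''_{\mathcal B\mathcal C}$ vanish, contrary to the choice of $S$. □

**Lemma 4.2.** *The polynomial $P$ has a nonempty stable set in each of the following cases:*

(i) *$P$ is homogeneous and is not a constant multiple of a power of a linear form;*

(ii) *$m=1$ and $P(k)=1+k-k^2$.*

*Proof.* (i) Let $Z$ be the cone of complex zeros of $P$. It spans $\mathbb C^m$, for otherwise the Nullstellensatz would make $P$ divide a power of a linear form. Let $\Gamma$ be the set of $c$ for which $z\mapsto P(c-z)$ is not constant on $Z$.

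If $P(c)\ne0$, then $\nabla P(c)\ne0$ by Euler's identity, so $\nabla P(c)\cdot z\ne0$ for some $z\in Z$. Thus $\Gamma$ contains every point outside $Z$.

Let $c\in\Gamma$. Since $Z$ is a union of lines through $0$, there is $\gamma\in Z$ for which the polynomial $f(\xi)=P(c-\xi\gamma)$ is not constant. Choose $\xi_1,\xi_2\ne0$ at which $f$ takes distinct nonzero values, and put $\gamma_i=\xi_i\gamma$. Then $c-\gamma_i\notin Z$, so $c-\gamma_i\in\Gamma$.

It remains to show that $\gamma_i\in\Gamma$. Otherwise $P(\gamma_i-z)=P(\gamma_i)=0$ for all $z\in Z$, and homogeneity gives $Z+\mathbb C\gamma\subset Z$. As $f$ has a root, the line $c+\mathbb C\gamma$ meets $Z$, and so it lies in $Z$. Then $f=0$, a contradiction.

(ii) The zeros $\alpha,\beta=(1\pm\sqrt5)/2$ are linearly independent over $\mathbb Q$. Take

$$
\Gamma=\{i\alpha+j\beta:\ i,j\in\mathbb Z,\ i+j\le1\},\qquad \gamma_1=\alpha,\quad\gamma_2=\beta .
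$$

For $c\in\Gamma$ the points $c-\alpha$ and $c-\beta$ have coefficient sum at most $0$, so they lie in $\Gamma$ and are not zeros of $P$. The values of $P$ there agree only if $c=\alpha+\beta$, which is not in $\Gamma$. □

We now return to trees. The *symbol* of a tree $\tau$ of degree $q$ is

$$
\sigma_\tau(k_1,\dots,k_q)=\sum\ \prod_{v}\frac1{P(k_{S(v)})} .
\tag{6}
$$

The sum runs over the $q!$ ways of numbering the leaves, the product runs over the vertices, and $S(v)$ is the set of numbers on the leaves below $v$. In particular $\sigma_\bullet=1$.

Given a finite set $\mathcal S$ of trees, give each $\rho\in\mathcal S$ its own list $k^\rho$ of $|\rho|$ frequencies in $\mathbb R^m$, and let $\kappa_\rho$ be their sum. Define a square matrix $\Sigma$, indexed by $\mathcal S$, by

$$
\Sigma_{\rho\tau}=\sigma_\tau(k^\rho)\ \text{ if }|\tau|=|\rho|,\qquad \Sigma_{\rho\tau}=0\ \text{ otherwise}.
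\tag{7}
$$

**Proposition 4.3.** *Let $P$ have a nonempty stable set. For almost every choice of the frequencies, they are linearly independent over $\mathbb Q$, the polynomial $P$ vanishes at no nonempty sum of them (repetitions allowed), and $\Sigma$ is nonsingular.*

*Proof.* The first two properties fail only on a countable union of proper algebraic sets.

For the third, let $q\ge2$ and $Y=\{1,\dots,q\}$. Each term of $P(k_Y)\sigma_\tau$ is a function $R_{\mathcal A}$, where $\mathcal A$ consists of the sets $S(v)$ for the vertices other than the top one. All arities are at least two, so these sets are distinct and proper, and $\mathcal A$ determines $\tau$. Different trees thus involve disjoint collections of nestings, with positive coefficients. By Lemma 4.1 the symbols of degree $q$ are linearly independent.

Independent functions evaluated at separate sets of variables have a determinant that is not identically zero. Since $\Sigma$ is block diagonal by degree, $\det\Sigma$ is a nonzero rational function of the frequencies. □

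## 5. Partial differential equations

Let $\Omega\subset\mathbb R^m$ be bounded and open, let $X=C(\bar\Omega)$, and let $g$ be smooth on $\bar\Omega\times\mathbb R$. We write the equation $\mathcal Dx=g(s,x)$, with its boundary or initial conditions, as

$$
\mathcal F(x)=x-b-G\,g(\cdot,x)=0 .
\tag{8}
$$

Here $b\in X$ carries the data and $G$ is a bounded operator on $X$, the Green's operator. Let $x^*$ be a simple zero. We make two assumptions near one point $s_0\in\Omega$.

**(H1)** On an open ball $U\subset\Omega$ about $s_0$, the solution $x^*$ is smooth, $\mathcal D=\sum_{|\mu|\le r}\phi_\mu(s)\partial^\mu$ has smooth real coefficients, and $G\mathcal Da=a$ for all $a\in C_c^\infty(U)$.

**(H2)** The principal symbol $P(s,k)=\sum_{|\mu|=r}\phi_\mu(s)k^\mu$ is not, at $s=s_0$, a constant multiple of a power of a linear form in $k$.

The last condition in (H1) says only that functions supported in $U$ satisfy the homogeneous boundary conditions. Assumption (H2) holds for every real elliptic operator with $m\ge2$, and for the wave operator.

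Put

$$
c_j(s)=\tfrac1{j!}\,\partial_x^jg(s,x^*(s)),\qquad M=\mathcal F'(x^*)^{-1}G .
$$

For $a\in C_c^\infty(U)$ we have $G(\mathcal D-c_1)a=a-G(c_1a)=\mathcal F'(x^*)a$. Hence

$$
M(\mathcal D-c_1)a=a,\qquad\text{while}\qquad C_j[f_1,\dots,f_j]=-M(c_jf_1\cdots f_j).
\tag{9}
$$

We test these maps on oscillating functions. The expansion is that of geometrical optics [11], and probing a nonlinearity by interacting waves is standard in inverse problems [10].

Fix a closed ball $K\subset U$ centred at $s_0$. A family $f_\nu$, $\nu\ge1$, of complex continuous functions is a *wave* of frequency $k\in\mathbb R^m$, exponent $\omega$ and amplitude $a_0$ if there are smooth $a_0,a_1,\dots$ supported in $K$ such that, for every $N$,

$$
f_\nu=(\mathrm i\nu)^{-\omega}e^{\mathrm i\nu k\cdot s}\sum_{l<N}\nu^{-l}a_l+O(\nu^{-\omega-N})
$$

in the maximum norm. A product of waves is a wave: frequencies and exponents add, and amplitudes multiply. Multiplication by $c_j$ multiplies the amplitude by $c_j$.

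**Lemma 5.1.** *If $f_\nu$ is such a wave and $P(\cdot,k)$ has no zero in $K$, then $Mf_\nu$ is a wave of frequency $k$, exponent $\omega+r$ and amplitude $a_0/P(\cdot,k)$.*

*Proof.* There are differential operators $B_1,\dots,B_r$ on $U$, independent of $\nu$, such that

$$
(\mathcal D-c_1)(e^{\mathrm i\nu k\cdot s}w)=(\mathrm i\nu)^re^{\mathrm i\nu k\cdot s}\Big(P(\cdot,k)\,w+\sum_{q=1}^r\nu^{-q}B_qw\Big).
$$

Define smooth functions $w_l$, supported in $K$, by $P(\cdot,k)w_l=a_l-\sum_{q=1}^{\min(r,l)}B_qw_{l-q}$. Then

$$
y_\nu=(\mathrm i\nu)^{-\omega-r}e^{\mathrm i\nu k\cdot s}\sum_{l<N}\nu^{-l}w_l
$$

lies in $C_c^\infty(U)$ and satisfies $(\mathcal D-c_1)y_\nu=f_\nu+O(\nu^{-\omega-N})$. Applying the bounded operator $M$ and using (9), we get $Mf_\nu=y_\nu+O(\nu^{-\omega-N})$. Since $N$ is arbitrary and the $w_l$ do not depend on it, the claim follows. □

**Theorem 5.2 (Faithfulness).** *Assume (H1) and (H2). Let $\mathcal S$ be a finite set of trees such that $c_j(s_0)\ne0$ for every arity $j$ occurring in them. Then the functions $\tau(d)$, $\tau\in\mathcal S$, are linearly independent for all $d$ in an open dense subset of $X$.*

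*In particular, (8) is $p$-faithful if $c_2(s_0),\dots,c_p(s_0)$ are nonzero. If $c_j(s_0)\neq0$ for all $j\ge2$, there is a dense $G_\delta$ set of directions that are $p$-faithful for every $p$. Along each of them every Newton-type scheme has exactly the order $p(\theta)$.*

*Proof.* The argument has three steps.

*Step 1: the direction.* By (H2) and Lemma 4.2(i), Proposition 4.3 applies to $P(s_0,\cdot)$. Choose frequencies as there. Take $K$ so small that $P(\cdot,k)$ has no zero in $K$ whenever $k$ is a nonempty sum of at most $\max_{\mathcal S}|\tau|$ of them. Let $\chi$ be smooth and supported in $K$, with $\chi(s_0)=1$, and put

$$
d_\nu(s)=\chi(s)\sum_{\rho\in\mathcal S}\ \sum_{i=1}^{|\rho|}e^{\mathrm i\nu k_i^\rho\cdot s}.
$$

*Step 2: the trees.* Let $\tau\in\mathcal S$ have $n_\tau$ vertices. By multilinearity, $\tau(d_\nu)$ is a sum over all assignments of frequencies to the leaves. By (9) and Lemma 5.1 each term is a wave. Its frequency is the sum of the assigned frequencies, its exponent is $rn_\tau$, and its amplitude is

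$$
\chi^{|\tau|}\prod_v\frac{-c_{j(v)}}{P(\cdot,k_v)} .
$$

Here $j(v)$ is the arity of $v$ and $k_v$ is the sum of the frequencies below $v$. Collecting equal frequencies gives a finite sum

$$
(\mathrm i\nu)^{rn_\tau}\,\tau(d_\nu)=\sum_\kappa e^{\mathrm i\nu\kappa\cdot s}A_{\tau,\kappa}(s)+O(\nu^{-1}).
\tag{10}
$$

By rational independence, an assignment has total $\kappa_\rho$ only if it uses each member of $k^\rho$ once and nothing else. Comparing with (6) and (7),

$$
A_{\tau,\kappa_\rho}(s_0)=\Sigma_{\rho\tau}\prod_v\big(-c_{j(v)}(s_0)\big).
$$

The product is nonzero and depends only on $\tau$. So the matrix $\big(A_{\tau,\kappa_\rho}(s_0)\big)$ is nonsingular.

*Step 3: independence.* Choose a continuous $\psi\ge0$ of integral one, concentrated so near $s_0$ that the matrix $\big(\int\psi A_{\tau,\kappa_\rho}\big)$ is still nonsingular. By (10) and the Riemann–Lebesgue lemma,

$$
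(\mathrm i\nu)^{rn_\tau}\int\psi(s)\,e^{-\mathrm i\nu\kappa_\rho\cdot s}\,\tau(d_\nu)(s)\,ds\ \longrightarrow\ \int\psi A_{\tau,\kappa_\rho}\qquad(\nu\to\infty).
$$

Hence the $\tau(d_\nu)$ are independent for large $\nu$. The argument at the start of Section 3 turns this complex direction into an open dense set of real ones. The last assertions follow from Baire's theorem, (3) and Theorem 3.1. □

**Remark 5.3.** For the Bratu problem $-\Delta x=\lambda e^x$, $\lambda\neq0$, with Dirichlet conditions on a smooth bounded domain or a box in dimension $m\ge2$, we have $c_j=\lambda e^{x^*}/j!$. Interior regularity gives (H1). The theorem therefore applies in full at every nondegenerate solution.

The condition on $g$ cannot be removed, since $c_j\equiv0$ gives $C_j=0$. Suppose that $\Omega$ is connected and the $c_j$ are analytic in $\Omega$. Then $s_0$ can be moved slightly so as to avoid the zeros of those among $c_2,\dots,c_p$ that do not vanish identically. In that case, under (H1) and (H2), the problem is $p$-faithful *if and only if* none of $c_2,\dots,c_p$ is identically zero.

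**5.1. Discretisations.** Let $\Omega_h\subset\bar\Omega$ be finite grids that become dense as $h\to0$, and let $\pi_h$ denote restriction to $\Omega_h$. Consider the systems $\mathcal F_h(x)=x-b_h-G_h\,g(\cdot,x)$ in the maximum norm. We call them *stable and consistent* if they have zeros $x_h^*$ such that $\|G_h\|$ and $\|\mathcal F_h'(x_h^*)^{-1}\|$ are bounded and

$$
\|x_h^*-\pi_hx^*\|\to0,\qquad \|G_h\pi_hf-\pi_hGf\|\to0\quad\text{for every }f\in X .
$$

A scheme is unchanged when the system is multiplied by a constant invertible matrix. So difference equations may be used in their usual sparse form.

**Proposition 5.4.** *If $d$ is $p$-faithful for (8), then $\pi_hd$ is $p$-faithful for a stable and consistent discretisation whenever $h$ is small enough.*

*Proof.* Define $c_{j,h}$ and $M_h$ as above, from $x_h^*$ and $G_h$. The $M_h$ are bounded and $\|c_{j,h}-\pi_hc_j\|\to0$. If $y=Mf$, then $y=G(c_1y+f)$, and so

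$$
\mathcal F_h'(x_h^*)\pi_hy-G_h\pi_hf=\pi_hG(c_1y+f)-G_h(c_{1,h}\pi_hy+\pi_hf)\to0 .
$$

By stability, $\|M_h\pi_hf-\pi_hMf\|\to0$. Induction on the tree now shows that the discrete elementary differentials at $\pi_hd$ differ from $\pi_h\tau(d)$ by $o(1)$. Also $\|\pi_hf\|\to\|f\|$ uniformly on the unit sphere of the finite-dimensional span of the $\tau(d)$. Independence therefore persists for small $h$. □

## 6. One space dimension

For $m=1$ every principal symbol is a multiple of a power of $k$, so (H2) fails. The conclusion can fail with it.

**6.1. A problem that hides the order on every grid.** Consider

$$
-x''=e^x-1-x,\qquad x(0)=x'(1)=0,
\tag{11}
$$

and its central difference discretisation with $x_0=0$, $x_{n+1}=x_n$. At the solution $x^*=0$ we have $c_1=0$ and $c_j=1/j!$ for $j\ge2$. All the hypotheses of Theorem 5.2 hold except (H2).

**Proposition 6.1.** *For every $q>10$ there is a scheme of order ten, using one Jacobian, that has order at least $q$ along every direction at $x^*=0$, both on (11) and on its discretisation with any number of points.*

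*Proof.* Here $M=G$, and $Gf(s)=\int\min(s,s')f(s')\,ds'$. On the grid $s_i=ih$ the same formula holds with the integral replaced by $h\sum_i$.

For any four points $s_0,\dots,s_3$,

$$
\sum_{\pi}\operatorname{sgn}\pi\ \min(s_{\pi0},s_{\pi1})\min(s_{\pi1},s_{\pi2})\min(s_{\pi2},s_{\pi3})=0,
\tag{12}
$$

where $\pi$ runs over the permutations of $\{0,1,2,3\}$. Indeed, exchanging the indices of the two largest points preserves every factor and reverses the sign.

Reversing a path of four points is an even permutation, so we may keep only the terms of (12) in which $s_0$ comes first or second. Multiply by $f_1(s_1)f_2(s_2)f_3(s_3)$ and integrate, or sum, over $s_1,s_2,s_3$. With $\pi$ now permuting $\{1,2,3\}$, this gives

$$
\sum_{\pi}\operatorname{sgn}\pi\,\Big\{G\big(f_{\pi1}\,G(f_{\pi2}\,Gf_{\pi3})\big)-(Gf_{\pi1})\,G(f_{\pi2}\,Gf_{\pi3})\Big\}=0 .
$$

Take $f_1=d^2$, $f_2=d^3$, $f_3=d^4$, multiply by $d$, and apply $G$. By (9) the twelve terms become nonzero multiples of twelve distinct trees of degree ten, with constants independent of the grid. We have found a nonzero combination of trees that vanishes for every $d$. By Lemma 2.1 some scheme has exactly this combination as its error up to degree $q-1$. □

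An alternating sum over the same twelve paths occurs as a relation among the slopes determined by four points in the plane [12].

First-order equations can fail sooner. For $x'=e^x-1-x$, $x(0)=0$, the operator $G$ is integration, which satisfies Baxter's identity $(Gf)^2=2G(f\,Gf)$ [1]. Taking $f=d^2$, multiplying by $d$ and applying $G$ gives a relation between two trees of degree five.

**6.2. The discrete Bratu problem.** The system

$$
x_{i-1}-2x_i+x_{i+1}+h^2\lambda e^{x_i}=0,\qquad i=1,\dots,n,\quad x_0=x_{n+1}=0,\quad h=\tfrac1{n+1},
\tag{13}
$$

is tridiagonal with a pointwise nonlinearity, just like the discretisation of (11). It behaves differently because the diagonal entries of its Jacobian vary with $\lambda$ in an algebraically independent way, apart from symmetry. We call a solution *symmetric* if $x_i=x_{n+1-i}$.

**Theorem 6.2.** *There are a countable set $\Lambda\subset\mathbb R$ and integers $n_0(p)$ such that, for $\lambda\notin\Lambda$ and $n\ge n_0(p)$, system (13) is $p$-faithful at each of its symmetric simple solutions.*

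*Proof.* We put $0$ in $\Lambda$. Let $A=\operatorname{tridiag}(1,-2,1)$, $\delta_i=h^2\lambda e^{x_i^*}$ and $\varepsilon_i=1/\delta_i$. With products taken componentwise,

$$
C_j[f_1,\dots,f_j]=\tfrac1{j!}M_\varepsilon(f_1\cdots f_j),\qquad M_\varepsilon=\big(I+\operatorname{diag}(\varepsilon)A\big)^{-1}.
\tag{14}
$$

A symmetric $\varepsilon$ has $N=\lceil n/2\rceil$ free entries. We first treat them as arbitrary numbers.

*Step 1: a faithful model.* On $[1,2]$ let $y=Mf$ solve $y-s^2y''=f$, $y(1)=y(2)=0$. Define the $C_j$ by (14) with $M$ in place of $M_\varepsilon$. Let $P$, $\alpha$ and $\beta$ be as in Lemma 4.2(ii). For $k\ne\alpha,\beta$,

$$
Ms^k=\frac{s^k}{P(k)}+\text{a combination of }s^\alpha\text{ and }s^\beta .
\tag{15}
$$

Choose frequencies for $\mathcal S=\mathcal T_p$ by Proposition 4.3. Discarding a further null set, we may take them rationally independent together with $\alpha$ and $\beta$. Put $d=\sum_{\rho,i}s^{k_i^\rho}$.

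In computing $\tau(d)$, we apply $M$ only to powers whose exponent is a sum of at least two numbers from among the frequencies, $\alpha$ and $\beta$. Such a sum is never $\alpha$ or $\beta$, so (15) applies throughout and $\tau(d)$ is a finite combination of powers.

A term that has picked up $s^\alpha$ or $s^\beta$ at some vertex cannot have exponent $\kappa_\rho$. The coefficient of $s^{\kappa_\rho}$ in $\tau(d)$ is therefore $\Sigma_{\rho\tau}\prod_v1/j(v)!$. Distinct powers are linearly independent and $\Sigma$ is nonsingular, so $d$ is $p$-faithful for the model.

*Step 2: a faithful value of $\varepsilon$.* Take $\varepsilon_i=-(N+i)^2$ for $i<N$ and $\varepsilon_N=0$, and extend by symmetry. In each row of $I+\operatorname{diag}(\varepsilon)A$, the diagonal entry exceeds the sum of the moduli of the others by at least one. So this matrix and its leading block of order $N-1$ have inverses of norm at most one.

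If $f_N=0$, then $y=M_\varepsilon f$ satisfies

$$
y_i-s_i^2N^2(y_{i-1}-2y_i+y_{i+1})=f_i\quad(0<i<N),\qquad y_0=y_N=0,\qquad s_i=1+i/N .
$$

This is the central difference scheme for the model. It is stable, and its truncation error for smooth data is $O(N^{-2})$.

Take the direction with entries $d(s_i)$ for $i<N$ and zero otherwise. By induction on $\tau$, the first $N-1$ entries of its elementary differentials differ from $\tau(d)(s_i)$ by $o(1)$, uniformly in $i$. Hence this direction is $p$-faithful for all $n$ from some $n_0(p)$ on.

Fix such an $n$. Some maximal minor of the matrix of elementary differentials is then a nonzero rational function of $\varepsilon_1,\dots,\varepsilon_N$, with a power of $\det(I+\operatorname{diag}(\varepsilon)A)$ as denominator. Substituting $\varepsilon_i=1/\delta_i$ and clearing denominators, we obtain a nonzero polynomial $Q$ with the following property: (13) is $p$-faithful at every symmetric simple solution for which $Q(\delta_1,\dots,\delta_N)\ne0$.

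*Step 3: the solutions of (13) avoid $Q=0$.* For a symmetric solution put $\zeta=\delta_N$ and $w_i=x_i^*-x_N^*$. Then $w_N=0$, and $w_{N-1}$ equals $-\zeta$ for even $n$ and $-\zeta/2$ for odd $n$. Moreover,

$$
w_{i-1}=2w_i-w_{i+1}-\zeta e^{w_i}\quad(0<i<N),\qquad \delta_i=\zeta e^{w_i},\qquad h^2\lambda=\zeta e^{w_0}.
$$

These formulas express all the $\delta_i$, and $\lambda$, as entire functions of $\zeta$.

For $\zeta<0$ they give $w_{i-1}-w_i\ge|\delta_i|/2$ by downward induction on $i$, and hence

$$
|\delta_{i-1}|\ge|\delta_i|\,e^{|\delta_i|/2},\qquad 2\le i\le N .
$$

As $\zeta\to-\infty$ we have $|\delta_N|\to\infty$, and each $|\delta_{i-1}|$ outgrows every power of $|\delta_i|$. The lexicographically leading monomial of $Q$ then dominates all the others.

So the entire function $Q(\delta_1(\zeta),\dots,\delta_N(\zeta))$ is not identically zero, and it has at most countably many zeros. We add to $\Lambda$ the values of $\lambda$ at its real zeros, for every $p$ and every $n\ge n_0(p)$. □

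## 7. Concluding remarks

A test problem flatters a scheme when its elementary differentials satisfy a relation that the leading error happens to obey. Under the hypotheses of Theorem 5.2 there is no such relation in any degree. The limiting slope along one generic direction of the two-dimensional Bratu problem is therefore the order of the scheme for all systems. Conversely, every order barrier for Newton-type schemes on general systems, including that of [9], is already binding on this one equation, and bounded adaptive coefficients do not lift it.

The results concern a fixed number of steps from a starting point that tends to the root. They do not determine the asymptotic rate along an infinite orbit. Nor do they cover unbounded coefficients, or schemes that use coordinates, such as componentwise divided differences, which can exploit a pointwise nonlinearity.

Three questions remain. The first is how fine the grid must be. Faithfulness requires at least $|\mathcal T_p|$ unknowns, which is $54$ for $p=6$, but our proofs give no explicit upper bound. The second is whether $\Lambda$ can be avoided at a prescribed parameter: Theorem 6.2 does not decide the value $\lambda=2$ used in [9], and it says nothing about the continuous one-dimensional Bratu problem. The third is to characterise the faithful two-point problems, since Section 6 shows that both behaviours occur among equations of second order.

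## References

[1] G. Baxter, An analytic problem whose solution follows from a simple algebraic identity, Pacific J. Math. 10 (1960), 731–742.

[2] R. Britto, F. Cachazo, B. Feng, E. Witten, Direct proof of the tree-level scattering amplitude recursion relation in Yang–Mills theory, Phys. Rev. Lett. 94 (2005), 181602.

[3] Y. Bruned, P. Laubie, Elementary differentials from multi-indices to rooted trees, arXiv:2509.13118 (2025).

[4] J.C. Butcher, Coefficients for the study of Runge–Kutta integration processes, J. Austral. Math. Soc. 3 (1963), 185–201.

[5] J.C. Butcher, H. Podhaisky, Isomeric trees and the order of Runge–Kutta methods, arXiv:2112.01608 (2021).

[6] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801 (2026).

[7] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).

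[8] A. Cordero, R.V. Rojas-Hiciano, J.R. Torregrosa, M.P. Vassileva, A highly efficient class of optimal fourth-order methods for solving nonlinear systems, Numer. Algorithms 95 (2024), 1879–1904.

[9] P. Janngam, C. Comemuang, A second-order directional correction giving genuine eighth-order convergence for nonlinear systems with one factorization per iteration, Eur. J. Math. Anal. 6 (2026), 23. https://doi.org/10.28924/ada/ma.6.23.

[10] Y. Kurylev, M. Lassas, G. Uhlmann, Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations, Invent. Math. 212 (2018), 781–857.

[11] P.D. Lax, Asymptotic solutions of oscillatory initial value problems, Duke Math. J. 24 (1957), 627–646.

[12] J.L. Martin, The slopes determined by n points in the plane, Duke Math. J. 131 (2006), 119–165.

[13] H. Munthe-Kaas, O. Verdier, Aromatic Butcher series, Found. Comput. Math. 16 (2016), 183–215.
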